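# Deciding whether the homotopy interior point path for semi-infinite programming is interior is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu's homotopy interior point method solves a semi-infinite programming (SIP) problem by deforming the upper and lower level optimality conditions together. We ask whether its path keeps the two properties that it has in convex nonlinear programming: feasibility, and monotonicity in the homotopy parameter. For smooth convex problems with a concave lower level, bounded feasible and index sets, and a strictly feasible start, we prove that the path reaches the solution set. Both properties fail, however, even for linear problems in two variables with an $m$-dimensional parallelepiped as index set. The path can be made to run through any planar grid maze that is described by a Boolean circuit and has a passage. We deduce that it is PSPACE-complete to decide whether the path from a given start stays feasible, and that the worst-case number of turning points is $2^{\Theta(m)}$. The examples have large coefficients of polynomial bit length and work for a small open set of starts. They persist under a perturbation after which all assumptions of Liu's convergence theorem hold.

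**Keywords** Semi-infinite programming · Homotopy method · Interior path · Turning point · PSPACE-completeness

## 1 Introduction

A semi-infinite program minimizes $f(x)$ subject to $g(x,y)\le 0$ for all $y$ in an index set $\mathcal Y$. When the lower level problem of maximizing $g(x,\cdot)$ over $\mathcal Y$ is convex, it can be replaced by its Karush–Kuhn–Tucker (KKT) conditions. Liu [13] applied the combined homotopy of Feng and Yu [10] to the resulting two-level system. The special feature of this method is that a single index $y$ travels with $x$, and is required to solve the lower level problem only at the end.

For an ordinary convex program, the combined homotopy path consists of the minimizers of a family of strictly convex barrier functions. It is therefore feasible and has no turning points, and under suitable assumptions it can be followed with polynomial complexity [18]. The two-level path is also stated to be feasible in [13, Theorem 3.1]. However, the homotopy enforces $g(x,y)<0$ only for the current index. This suggests the question of the present paper: for a convex SIP, does the path stay feasible and move monotonically, and if it need not, can one tell when it does?

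That an inexact lower level causes some infeasibility is known for the smoothing method of Stein and Still [15], and Stein and Winterfeld [16] showed how to compensate for it. The same effect appears at the end of Liu's path, where it has a simple formula. Our main result is that the earlier part of the path is far more complicated. Deciding its feasibility is PSPACE-complete, even if there are two variables, $f$ is linear, $g$ is affine in each argument, and the feasible set is a polygon with at most six sides. The dimension $m$ of the index set is part of the input, and the path can turn back $2^{\Omega(m)}$ times. Both results also hold under the assumptions of [13].

There are three related lines of work. Goldberg, Papadimitriou and Savani [12] proved that the outcomes of homotopy methods for fixed points and equilibria are PSPACE-complete to compute, and Goldberg [11] did so for discrete Brouwer functions in the plane. There the underlying problems are themselves PPAD-hard. For linear programming, Disser and Skutella [6] and Fearnley and Savani [9] obtained NP-hardness and PSPACE-completeness for questions about the route of the simplex method. Finally, the central path of a linear program can force exponentially many iterations [1,2], although it is always feasible and monotone in its parameter. In our examples the path is a smooth barrier-type path, the optimization problem can be solved by inspection, and the computation is hidden in the shape of $\mathcal Y$.

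The construction borrows three devices: the recursive planar layout of a quantified formula, in the spirit of [11]; bit extraction by averaging [5,7]; and the simulation of a circuit by a quadratic function with geometrically decreasing weights [8]. The new step is to make the proximal term of the lower level homotopy evaluate the circuit, and to feed the result back through the upper level complementarity equation.

Section 2 formulates the homotopy, proves convergence for convex problems, and describes the end of the path. Section 3 constructs a problem whose path runs a given maze. Section 4 derives the complexity result and the bounds on turning points.

## 2 Problem formulation and global convergence

We study the problem
$$\min f(x)\quad\text{s.t.}\quad g(x,y)\le 0\ \ \forall y\in\mathcal Y,\qquad \mathcal Y=\{y\in\mathbb R^m: h_j(y)\le0,\ j=1,\dots,l\},\tag{2.1}$$
with $x\in\mathbb R^n$. Put $G(x)=\max_{y\in\mathcal Y}g(x,y)$ and $X=\{x:G(x)\le0\}$. We write $w=(x,y,u,v)\in\mathbb R^{n+m+1+l}$, denote the start by $w^{(0)}$, and assume the following.

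(C1) The functions $f,g,h_j$ are of class $C^3$. The functions $f$ and $h_j$ are convex, and $g$ is convex in $x$ and concave in $y$.

(C2) The sets $X$ and $\mathcal Y$ are bounded, and $G(x^{(0)})<0$, $h(y^{(0)})<0$, $u^{(0)}>0$, $v^{(0)}>0$.

Suppose in addition that $g(x,\cdot)$ is uniformly strongly concave and that the active gradients $\nabla h_j$ are linearly independent on $\mathcal Y$. Then assumptions (A1)–(A5) of [13] all hold. Indeed, the active index is unique and $G$ is differentiable and convex with a Slater point. This gives the remaining two assumptions, which are linear independence at the upper level and the normal cone condition.

Set $c=-u^{(0)}g(x^{(0)},y^{(0)})$, $d_j=-v^{(0)}_jh_j(y^{(0)})$, $D=\sum_j d_j$ and $V=\operatorname{diag}(v)$. The homotopy of [13] is
$$H(w,\mu)=\begin{pmatrix}(1-\mu)(\nabla f(x)+u\nabla_xg(x,y))+\mu(x-x^{(0)})\\ (1-\mu)(-\nabla_yg(x,y)+\nabla h(y)v)+\mu(y-y^{(0)})\\ u\,g(x,y)+\mu c\\ Vh(y)+\mu d\end{pmatrix}=0.\tag{2.2}$$

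**Definition 2.1** Let $Z$ be the set of solutions of (2.2) with $u>0$, $v>0$ and $0<\mu\le1$. The *path* $\Gamma$ is the connected component of $Z$ containing $(w^{(0)},1)$. It is *interior* if $G(x)<0$ at all its points. The start is *regular* if the Jacobian of $H$ has full row rank on $Z$. In that case a *turning point* is a strict local extremum of $\mu$ on $\Gamma\setminus\{(w^{(0)},1)\}$.

For $\mu<1$ we use the variables
$$t=\frac{\mu}{1-\mu},\qquad s=\frac1t,\qquad \rho=su.$$
The first and third equations of (2.2) then read
$$x=x^{(0)}-s\nabla f(x)-\rho\nabla_xg(x,y),\qquad -\rho\,g(x,y)=(1-\mu)c.\tag{2.3}$$

The boundedness proof in [13] uses $x\in X$. The next lemma replaces that step.

**Lemma 2.1** *Assume (C1) and (C2), and let $x^*$ solve (2.1). At every point of $Z$ with $\mu<1$:*

(a) *$y$ maximizes $g(x,\cdot)-\frac t2\|\cdot-y^{(0)}\|^2$ over $\mathcal Y$ up to an error of at most $\mu D$;*

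(b) *$s(f(x)-f(x^{(0)}))+\rho\,|G(x^{(0)})|+\|x-x^{(0)}\|^2\le(1-\mu)c$;*

(c) *$G(x)\le\mu D+\frac t2(\operatorname{diam}\mathcal Y)^2$ and $f(x)-f(x^*)\le\mu c+\frac t4\|x^*-x^{(0)}\|^2$.*

*Proof* Let $\varphi$ be the function in (a). By (2.2), $y$ is a stationary point of the concave function $\varphi-v^{\rm T}h$. Hence $\varphi(y')\le\varphi(y)-v^{\rm T}h(y)=\varphi(y)+\mu D$ for $y'\in\mathcal Y$. This proves (a) and, since $g(x,y)<0$, the first part of (c).

Multiply the first equation of (2.3) by $x-x'$ and use convexity. This gives
$$s(f(x)-f(x'))-\rho\,g(x',y)+(x-x^{(0)})^{\rm T}(x-x')\le(1-\mu)c .$$
The choice $x'=x^{(0)}$ yields (b). The choice $x'=x^*$ yields the rest of (c), because the inner product is then at least $-\frac14\|x^*-x^{(0)}\|^2$. □

**Theorem 2.1** *Assume (C1) and (C2). Then $Z$ is bounded, $\Gamma$ meets every level $\mu\in(0,1]$, and every accumulation point of $x$ as $\mu\to0$ solves (2.1). For fixed $x^{(0)},y^{(0)},v^{(0)}$, almost every $u^{(0)}$ gives a regular start. For a regular start, $\Gamma$ is a smooth curve issuing from $(w^{(0)},1)$ along which $\mu\to0$.*

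*Proof* For $\mu\ge1/2$, Lemma 2.1(b) and the inequality $f(x)-f(x^{(0)})\ge-\|\nabla f(x^{(0)})\|\,\|x-x^{(0)}\|$ bound $x$. After division by $s$ they also give $u|G(x^{(0)})|\le c+\frac14\|\nabla f(x^{(0)})\|^2$. For $\mu\le1/2$, part (c) places $x$ in a fixed sublevel set of $G$. This set is bounded because $G$ is convex and $X$ is nonempty and bounded. Part (b) again bounds $u$. Multiplying the second equation of (2.2) by $y-y^{(0)}$ gives
$$\sum_j v_j|h_j(y^{(0)})|\le\mu D+\nabla_yg(x,y)^{\rm T}(y-y^{(0)}),$$
which bounds $v$. Thus $Z$ is bounded, locally uniformly in $u^{(0)}$, and $Z\cap\{\mu\ge\mu_1\}$ is compact for each $\mu_1>0$. Accumulation points are optimal by Lemma 2.1(c).

At $\mu=1$ the only zero is $w^{(0)}$, and $\partial H/\partial w$ is nonsingular there. For $\mu<1$, omit the third equation of (2.2) and differentiate the others with respect to $(x,y,v)$. After eliminating $v$ and scaling, we obtain a matrix
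$$\begin{pmatrix}M_1&uB\\-B^{\rm T}&M_2\end{pmatrix}$$
with $M_1,M_2$ positive definite. This matrix is nonsingular. So these equations define a $C^2$ surface, which does not depend on $u^{(0)}$, and $Z\cap\{\mu<1\}$ is the level set $-ug/\mu=c$ on it. By Sard's theorem almost every $c$, hence almost every $u^{(0)}$, is regular.

For a regular start, $\Gamma$ is a connected one-dimensional manifold with exactly one boundary point, and it is closed in $Z$. It therefore leaves every compact subset of $Z$, so $\mu\to0$. For any other start, approximate $u^{(0)}$ by regular values and take the initial arcs of their paths down to the level $\mu_1$. A Hausdorff limit of a subsequence is a connected subset of $Z$ joining $(w^{(0)},1)$ to that level. □

For a nondegenerate solution, the side from which the path arrives is easy to determine.

**Proposition 2.1** *Assume (C1) and (C2), and let $\nabla_y^2g$ be negative definite. Let a sequence in $Z$ converge to $(w^*,0)$ with $u^*>0$, and put $J=\{j:h_j(y^*)=0\}$. Suppose that the vectors $\nabla h_j(y^*)$, $j\in J$, are linearly independent and that $v_j^*>0$ for $j\in J$. Then, along the sequence,*
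$$\frac{G(x)}{\mu}\to\sum_{j\in J}d_j-\frac c{u^*}.$$

*Proof* The second and fourth equations of (2.2) have a nonsingular Jacobian in $(y,v)$ at the limit. Hence they define $(y,v)$ as a $C^1$ function of $(x,\mu)$. Its value $(\hat y,\hat v)$ at $(x,0)$ is the lower level KKT pair, with active set $J$, and $(y,v)-(\hat y,\hat v)=O(\mu)$. Therefore
$$G(x)-g(x,y)=\sum_{j\in J}\hat v_j\nabla h_j(\hat y)^{\rm T}(\hat y-y)+O(\mu^2)=-\sum_{j\in J}\hat v_jh_j(y)+O(\mu^2)=\mu\sum_{j\in J}d_j+O(\mu^2).$$
Finally, $g(x,y)=-\mu c/u$. □

*Example 2.1* Let $f=-x$, $g=x^2-4+4y-y^2$ and $h=(y-1,-y-1)$. Then $X=[-1,1]$, $x^*=y^*=1$ and $u^*=1/2$. For $x^{(0)}=y^{(0)}=0$ and $v^{(0)}=(1,1)$ we get $G(x)/\mu\to1-8u^{(0)}$. The path arrives from outside $X$ if $u^{(0)}<1/8$, and so do the paths from all nearby starts. Thus the feasibility assertion of [13, Theorem 3.1] does not hold as stated.

## 3 A linear problem whose path runs a maze

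**Definition 3.1** Let $L\ge4$ be a power of two. A *maze of size $L$* is a union $S$ of unit edges of the integer grid in the $(\theta_1,\theta_2)$-plane such that
$$S\subset\{|\theta_2|\le L-1\},\qquad S\cap\{|\theta_1|\ge L-1\}=\{|\theta_1|\ge L-1,\ \theta_2=0\}.$$
It is *open* if these two rays lie in the same component of $S$, and *closed* otherwise. It is given by a Boolean circuit of size $N$ which decides, from binary coordinates, whether an edge in $[-2L,2L]^2$ belongs to $S$.

Distances in the $\theta$-plane are taken in the maximum norm. Put $\delta(\theta)=\min\{1,\operatorname{dist}(\theta,S)\}$. This function is 1-Lipschitz, and it is unchanged when $\theta$ is projected onto $[-L,L]^2$. We write $[a]=\max\{-1,\min\{1,a\}\}$.

**Lemma 3.1** *In time polynomial in $N+\log L$ one can compute rational linear forms $\lambda_i(z_1,\dots,z_{i-1})$, $4\le i\le q$, with $q=O(N+\log L)$ and the following property. If $z_1,z_2\in[-1,1]$, $z_3=1$ and $z_i=[\lambda_i(z)]$ for $4\le i<q$, then*
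$$\lambda_q(z)\le-2\ \text{ if }\ \delta(Lz_1,Lz_2)\le\tfrac1{16},\qquad \lambda_q(z)\ge2\ \text{ if }\ \delta(Lz_1,Lz_2)\ge\tfrac3{16}.$$

*Proof* Constants are available as multiples of $z_3$. With truth values $\pm1$, the gate $[1-2a-2b]$ computes NAND. Label a point of the grid $(\mathbb Z/32)^2$ by $-1$ if $\delta\le1/8$ there, and by $+1$ otherwise. The label depends on a bounded number of edges, so a Boolean circuit of size $O(N+\log L)$ computes it.

Consider the five samples $(Lz_1,Lz_2)+\frac j{160}(1,1)$, $j=0,\dots,4$. Call a sample good if both coordinates have distance at least $1/400$ from $\mathbb Z/32$. Each coordinate spoils at most one sample, so at least three samples are good.

We locate a coordinate $a$ of a good sample by repeated bisection of $[-2L,2L]$ down to length $1/32$. Each digit equals $[400(a-a')]$, where the current midpoint $a'$ is a linear form in the earlier digits. In this way we round each sample down to the grid and compute its label. A good sample yields the label of a point within $1/32$ of $(Lz_1,Lz_2)$. Any other sample yields some number in $[-1,1]$. Let $\lambda_q$ be twice the sum of the five results. □

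We now define the problem. Let $\Lambda\ge1$ be an integer bounding the sum of the absolute coefficients of each $\lambda_i$, and put $\lambda_1=\lambda_2=\lambda_3=0$. Set $m=q+2$ and
$$\kappa=16qL(2\Lambda)^q,\qquad \kappa_1=\kappa_2=\kappa_3=\kappa^{q-2},\qquad \kappa_i=\kappa^{q+1-i}\quad(4\le i\le q),$$
$$\omega=\kappa_1^2,\qquad\beta=\omega/L,\qquad A=10^5\omega,\qquad K=10^6AL^2,\qquad P=10LK .$$
All these numbers have polynomial bit length. Introduce coordinates $z$ on $\mathbb R^m$ by the invertible triangular substitution
$$y_i=\kappa_i(z_i-\lambda_i(z))\quad(i\le q),\qquad y_{q+1}=(K-1)z_{q+1}+z_q,\qquad y_m=P^{-2}z_m .\tag{3.1}$$
The index set is the parallelepiped $\mathcal Y=\{y:z\in[-1,1]^m\}$, described by the $2m$ functions $h_j=P^{-13}(\pm z_i-1)$. On $\mathcal Y$ we have $\|y\|\le\omega+K+1\le P$.

For $x\in\mathbb R^2$ put
$$\theta=x-(P-2L,\;P+3L),\qquad \Delta=x_2-x_1=\theta_2-\theta_1+5L .$$
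For $0\le\varepsilon\le P^{-2}$ define
$$\begin{aligned}f(x)&=-P(x_1+x_2),\qquad g(x,y)=g_0(x,y)-\tfrac\varepsilon2\|y\|^2,\\ g_0(x,y)&=A(z_mx_1-P-L)+\beta(z_1\theta_1+z_2\theta_2)+2\omega(z_3-1)+K(y_{q+1}-K).\end{aligned}\tag{3.2}$$
The function $g_0$ is affine in $x$ and in $y$, and
$$G_0(x):=\max_{y\in\mathcal Y}g_0(x,y)=A(|x_1|-P-L)+\beta(|\theta_1|+|\theta_2|),\qquad G_0-\tfrac12\le G\le G_0 .\tag{3.3}$$
Thus $X$ is bounded. For $\varepsilon=0$ it is a polygon with at most six sides, since $G_0$ has six affine pieces. For $x_1\ge0$ the first term of $G_0$ equals $A(\theta_1-3L)$. We also note that
$$G_0(x)\le-AP/2+6\beta P\le-1\qquad\text{if } |x_1|\le P/2,\ \|x\|\le3P.\tag{3.4}$$

Until the proof of Theorem 3.1 we consider starts with
$$\|x^{(0)}\|\le\tfrac1{100},\qquad\|y^{(0)}\|\le P^{-14},\qquad 0<v_j^{(0)}\le2,\qquad10^3L^2\le c\le10^5L^2.\tag{3.5}$$
For such starts (C1) and (C2) hold. We first show that the regularized lower level problem evaluates the circuit.

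**Lemma 3.2** *For $\tau>0$ let $\bar y$ maximize $\tau g_0(x,y)-\frac12\|y\|^2$ over $\mathcal Y$, and let $\bar z$ be its coordinates. Then $\bar z_m=[\tau AP^4x_1]$. If $\tau\ge1$, then also:*

(a) *$\bar z_3=\bar z_{q+1}=1$, and for $i=1,2$ we have $\bar z_i=\operatorname{sign}\theta_i$ whenever $|\theta_i|\ge2L$;*

(b) *$\bar z_q=1$ if $\delta(\tau\theta)\ge7/32$;*

(c) *$\bar z_q=-1$ if $\delta(\tau\theta)\le1/32$ and $\tau\le1+1/K$.*

*Proof* The variable $z_m$ separates from the others, which gives its formula. Let $\tau\ge1$. The derivative of the objective in $z_{q+1}$ is $(K-1)(\tau K-y_{q+1})$. It is positive if $z_{q+1}<1$, so $\bar z_{q+1}=1$.

For $i\le q$, optimality in $z_i$ gives
$$\bar z_i=[\lambda_i(\bar z)+b_i+e_i],\qquad e_i=\kappa_i^{-2}\sum_{\max\{i,3\}<j\le q}\kappa_j^2\,(\bar z_j-\lambda_j(\bar z))\,\frac{\partial\lambda_j}{\partial z_i}.$$
Here $b_1=\tau\theta_1/L$, $b_2=\tau\theta_2/L$, $b_3=2\tau$, $b_q=(\tau K-\bar y_{q+1})/\kappa^2$, and the other $b_i$ vanish. By the choice of the weights,
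$$|e_i|\le 2q\Lambda^2/\kappa^2\le e:=\frac1{64L(2\Lambda)^q}.$$
This proves (a). It also shows that $(L\bar z_1,L\bar z_2)$ is within $1/64$ of the projection of $\tau\theta$ onto $[-L,L]^2$.

Let $z'$ be the exact evaluation of the circuit of Lemma 3.1 on the input $(\bar z_1,\bar z_2,1)$. Induction gives $|\bar z_i-z_i'|\le e(2\Lambda)^{i-4}$ for $4\le i<q$, so $|\lambda_q(\bar z)-\lambda_q(z')|\le1/2$. In case (b) we have $\lambda_q(z')\ge2$ and $b_q\ge0$. In case (c) we have $\lambda_q(z')\le-2$ and $b_q\le3/\kappa^2\le1/2$. Since $e_q=0$, both claims follow. □

In the next three lemmas we fix a point of $Z$ with $\mu<1$. We denote the coordinates of its index $y$ by $z$, and take $\bar y,\bar z$ from Lemma 3.2 with
$$\tau=\frac1{t+\varepsilon}=\frac{s}{1+\varepsilon s}.$$
The first equation of (2.3) becomes
$$x_1=x_1^{(0)}+sP-\rho(Az_m+\beta z_1),\qquad x_2=x_2^{(0)}+sP-\rho\beta z_2 .\tag{3.6}$$

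**Lemma 3.3** *The following estimates hold.*

(a) *$|z_m-\bar z_m|\le1/10$ and $|g(x,y)-g(x,\bar y)|\le tP^{-4}$.*

(b) *$\|x\|\le\frac32sP+\frac18P$.*

(c) *If $s>1/4$, then $x_1>-1$ and $\Delta-1\le2A\rho$. If also $x_1\ge1$, then $\bar z_m=1$ and $A\rho\le2(\Delta+1)$.*

(d) *If $\tau\ge1$ and $x_1\ge1$, then*
$$|g(x,y)-G_0(x)+K(1-\bar z_q)|\le9\omega,\qquad c/2\le-\rho\,g(x,y)\le c .$$

*Proof* (a) The point $\bar y$ maximizes $\varphi=g(x,\cdot)-\frac t2\|\cdot\|^2$ over $\mathcal Y$. By Lemma 2.1(a) and $D\le4mP^{-13}$,
$$0\le\varphi(\bar y)-\varphi(y)\le t\,(D+2P\|y^{(0)}\|)\le tP^{-12}.$$
Strong concavity gives $\|y-\bar y\|\le2P^{-6}$. Hence $|z_m-\bar z_m|\le2P^{-4}$ and $|g(x,y)-g(x,\bar y)|\le tP^{-12}+2tP^{-5}$.

(b) Lemma 2.1(b) gives $\|x-x^{(0)}\|\le\sqrt2\,sP+\sqrt c$.

(c) Here $\tau\ge1/5$, so $\bar z_m=\operatorname{sign}x_1$ when $|x_1|\ge1$. If $x_1\le-1$, then $z_m\le-0.9$, and (3.6) gives the contradiction $x_1>0$. Subtracting the equations (3.6) yields
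$$\Delta=x_2^{(0)}-x_1^{(0)}+\rho\,\big(Az_m+\beta(z_1-z_2)\big).$$
The factor of $\rho$ is at most $2A$, and it is at least $A/2$ if $x_1\ge1$.

(d) We have $s\ge\tau\ge1$, so the second estimate follows from (2.3). By Lemma 3.2(a) and $\bar z_m=1$,
$$G_0(x)-g_0(x,\bar y)=K(1-\bar z_q)+\beta\sum_{i=1,2}(|\theta_i|-\bar z_i\theta_i).$$
Each summand lies in $[0,4L]$, because it vanishes when $|\theta_i|\ge2L$. Now use (a) and $\frac\varepsilon2\|\bar y\|^2\le\frac12$. □

The next lemma says that, in the region of the maze, the zeros of $H$ stay close to $S$ but cannot cross it inside $X$.

**Lemma 3.4** *Suppose that $|\theta_2|\le2L$. Then $|\theta_1|\le1000L$ and $|sP-x_2|\le1/20$. Moreover:*

(a) *if $\theta_1\ge-2L$, then $\delta(\theta)<1/4$;*

(b) *if $\theta\in S$, then $G(x)>0$.*

*Proof* We have $P+L\le x_2\le P+5L$, so $s>1/4$ by Lemma 3.3(b), and hence $x_1>-1$. If $\Delta\ge100L$, then
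$$g(x,y)\le G_0(x)\le-A(\Delta-5L)+\beta(\Delta+2L)\le-A\Delta/2,\qquad \rho\ge\frac{\Delta}{4A},$$
and (2.3) gives $\Delta^2\le8c$. In all cases, therefore, $\Delta\le1000L$, and so $x_1\ge1$. Lemma 3.3(c) now gives $\Delta\ge-1$ and $\rho\le3000L/A$. Thus $-1000L\le\theta_1\le8L$, and (3.6) gives $|sP-x_2|\le1/20$. Consequently
$$1\le\tau\le1+6L/P\le1+1/K,\qquad|\delta(\tau\theta)-\delta(\theta)|\le6000L^2/P\le1/32 .$$

(a) Suppose that $\theta_1\ge-2L$ and $\delta(\theta)\ge1/4$. Then $\bar z_q=1$ by Lemma 3.2(b). Lemma 3.3(d) gives $-g(x,y)\le5AL+9\omega\le6AL$. Also $\Delta\le9L$, so $\rho\le20L/A$. Hence $c/2\le120L^2$, contrary to (3.5).

(b) If $\theta\in S$, then $\bar z_q=-1$ by Lemma 3.2(c). Since $G_0(x)\le5AL+1002\omega$, Lemma 3.3(d) gives $g(x,y)\le-K$. Thus $\rho\le c/K$ and $\Delta\le1+2Ac/K\le2$. As $\theta_2\ge1-L$, we obtain $\theta_1\ge4L-1$, and $G(x)\ge A(L-1)-\frac12>0$. □

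It remains to rule out infeasibility away from the maze.

**Lemma 3.5** *If $G(x)\ge0$, then $|\theta_2|\le2L$ and $\theta_1\ge2L$.*

*Proof* We have $G_0(x)\ge0$. If $|\theta_2|\le2L$, Lemma 3.4 gives $A(\theta_1-3L)\ge-1002\omega$, and so $\theta_1\ge2L$. We assume $|\theta_2|>2L$ and reach a contradiction in each of three cases.

(1) *The case $\tau<1$.* Then $a:=P+1-sP\ge0$, and $\|x\|\le2P$ by Lemma 3.3(b). By (3.4) we must have $|x_1|>P/2$. Hence $s>1/4$, $x_1\ge1$ and $z_m\ge0.9$. From (3.6),
$$x_1\le P+2-a-A\rho/2,\qquad|\theta_1|+|\theta_2|\le5L+4+2a+4A\rho .$$
Since $A>12\beta$ and $L\ge4$, it follows that
$$G_0(x)\le-A(L-2+a+A\rho/2)+\beta(5L+4+2a+4A\rho)<0 .$$

In the other two cases $\tau\ge1$. Then $\delta(\tau\theta)=1$, so $\bar z_q=1$.

(2) *The case $\tau\ge1$, $|\theta_1|<2L$.* Here $x_1\ge1$. Lemma 3.3(d) and $g(x,y)<0\le G_0(x)$ give $-g(x,y)\le9\omega$ and $G_0(x)\le9\omega$. The latter inequality implies $\beta|\theta_2|\le6AL$. Hence
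$$\rho\le2(|\theta_2|+8L)/A\le13L/\beta .$$
Therefore $c/2\le9\omega\cdot13L/\beta=117L^2$, contrary to (3.5).

(3) *The case $\tau\ge1$, $|\theta_1|\ge2L$.* The lower level problem separates into a problem in $y_m$ and a problem in $y'=(y_1,\dots,y_{m-1})$. By Lemma 3.2, $\bar y'$ maximizes the $y'$-part of $g_0$. By definition it also maximizes the $y'$-part of $g_0-\frac{t+\varepsilon}2\|y\|^2$. It therefore maximizes the $y'$-part of $g$, which is a convex combination of these two functions. In the coordinate $y_m$, the term $\frac t2y_m^2$ causes a loss of at most $\frac t2P^{-4}$. With Lemma 3.3(a) we obtain
$$G(x)-g(x,y)\le2tP^{-4}.$$
Since $G(x)\ge0$ and $t\le1$, this gives $u=\mu c/|g(x,y)|\ge cP^4/4$.

It also gives $G_0(x)\le1$. Hence $|x_1|\le2P$ and $|\theta_2|\le2AP$, so $x_1+x_2\le3AP$. By (3.4) we have $|G(x^{(0)})|\ge1$. Lemma 2.1(b), divided by $s$, now yields $u\le c+3AP^2+P<P^4$, a contradiction. □

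We call $x^{(0)}=0$, $y^{(0)}=0$, $u^{(0)}=1$, $v^{(0)}=(1,\dots,1)$ the *standard start*. These multipliers are the ones used in the experiments of [13].

**Theorem 3.1** *Given a maze, one can construct in time polynomial in $N+\log L$ a rescaling of problem (3.1)–(3.2), with $n=2$, $m=O(N+\log L)$ and $l=2m$, such that the following holds. For every $\varepsilon\in[0,P^{-2}]$ and every start in some neighbourhood of the standard start, (C1) and (C2) are satisfied, and:*

(a) *If the maze is closed, $\Gamma$ is interior. If it is open, $\Gamma$ contains a point with $x\notin X$.*

(b) *If the maze is open and the start is regular, $\Gamma$ contains an arc on which $\theta_1$ passes from $-2L$ to $2L$, while $\operatorname{dist}(\theta,S)<1/4$ and $|sP-x_2|\le1/20$.*

*For $\varepsilon=0$ the function $g$ is affine in each argument and $X$ is a polygon with at most six sides. For $\varepsilon>0$ assumptions (A1)–(A5) of [13] hold.*

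*Proof* We first treat starts satisfying (3.5). Let $C$ be the projection of $\Gamma$ to the $\theta$-plane. It is connected, and $\theta_2<-2L$ at the start. By (3.4) the point $x=(0,3P)$ is feasible, while $x_1\le P+L+1$ on $X$. Hence every optimal solution has $x_2\ge2P-L-1$. By Theorem 2.1, $C$ therefore contains a point with $\theta_2>2L$.

If the maze is open, $S$ contains a polygonal line joining its two rays. Together with the rays, this line separates $\{\theta_2<-2L\}$ from $\{\theta_2>2L\}$. So $C$ meets $S$, and Lemma 3.4(b) gives an infeasible point of $\Gamma$.

Let the maze be closed, and let $S^+$ be the component of the right ray. Put
$$U=\{\theta:\operatorname{dist}(\theta,S^+)<\tfrac12\},\qquad\Omega=\{\theta:\theta_1\ge-2L,\ |\theta_2|\le2L\}.$$
The closure of $U$ lies in $\Omega$. Different components of $S$ are at distance at least 1, so $\delta=1/2$ on $\partial U$. By Lemma 3.4(a), $C$ misses $\partial U$. Since the start lies outside $U$, the set $C$ misses $U$. By Lemmas 3.5 and 3.4(a), every point of $Z$ with $G(x)\ge0$ has $\theta\in U$. Hence $\Gamma$ is interior, which proves (a).

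For (b), follow $\Gamma$ to an infeasible point. By Lemma 3.5 this point has $\theta\in\Omega$ and $\theta_1\ge2L$. Take the arc that begins at the last preceding point over $\partial\Omega$. On the horizontal sides of $\Omega$ we have $\delta=1$, so by Lemma 3.4(a) the arc begins on the side $\theta_1=-2L$. Lemma 3.4 gives the stated estimates.

Finally we rescale. Let $E=-g(0,0)=A(P+L)+2\omega+K^2$, and choose $\gamma=2^{-j}$ with $10^4L^2\le\gamma^2E\le4\cdot10^4L^2$. Put
$$\tilde y=\gamma y,\qquad\tilde u=u/\gamma^2,\qquad\tilde g(x,\tilde y)=\gamma^2g(x,y),\qquad\tilde h(\tilde y)=\gamma^2h(y).$$
This multiplies the four rows of (2.2) by $1,\gamma,1,\gamma^2$, and changes neither $X$ nor the variables $x,v,\mu$. A neighbourhood of the standard start of the new problem corresponds to starts satisfying (3.5). The last two assertions follow from (3.3) and the comment after (C2). □

## 4 Complexity of the interior property and turning points

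Call (2.1) a *quadratic problem* if $f$ and the $h_j$ are affine, $g$ is a polynomial of degree at most two, and all coefficients are rational. The problems of Theorem 3.1 with rational $\varepsilon$ are of this kind.

**Lemma 4.1** *From a quantified Boolean formula one can compute in polynomial time a maze which is open if and only if the formula is true.*

*Proof* Let the formula be in prenex form with $k$ quantifiers. To every subformula obtained by fixing the first $k-j$ variables we assign a set of grid edges in the square $[0,4^{j+1}]^2$. This set meets the vertical sides of the square exactly in the two bottom corners, which we call its terminals.

For $j=0$ take the segment $[0,4]\times\{0\}$, and delete the edge $[1,2]\times\{0\}$ if the assignment falsifies the formula. For $j\ge1$ let $W=4^j$, and translate the sets of the two subformulas as follows.

- For a universal quantifier, translate them by $(0,0)$ and $(W,0)$, and add $[2W,4W]\times\{0\}$.
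- For an existential quantifier, translate them by $(W,0)$ and $(W,2W)$. Add $\{W,2W\}\times[0,2W]$ and $([0,W]\cup[2W,4W])\times\{0\}$.

These are series and parallel connections. By induction, the terminals are connected exactly when the subformula is true. Extend the final set from its terminals along the axis in both directions, and take $L=2\cdot4^{k+1}$. Membership of an edge is decided in polynomial time by descending through the $k$ levels, which provides the circuit. □

**Theorem 4.1** *Given a quadratic problem and a rational start satisfying (C1) and (C2), it is PSPACE-complete to decide whether $\Gamma$ is interior. Hardness holds for $n=2$, the standard start and a parallelepiped $\mathcal Y$, in each of the following classes:*

(a) *$g$ is affine in each argument and $X$ is a polygon with at most six sides;*

(b) *$g$ is affine in $x$ and assumptions (A1)–(A5) of [13] hold.*

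*Proof* Deciding quantified Boolean formulas is PSPACE-complete [17], and PSPACE is closed under complement. So hardness follows from Lemma 4.1 and Theorem 3.1(a), with $\varepsilon=0$ and $\varepsilon=P^{-2}$ respectively.

For membership we use Canny's theorem that the number of connected components of a semialgebraic set described by integer polynomials can be computed in polynomial space ([4], see also [3, Sect. 1]). In the space of variables $(w,\mu,y',\alpha)$ consider
$$Z'=\{(w,\mu)\in Z,\ y'\in\mathcal Y,\ 0\le\alpha\le1,\ \alpha\,g(x,y')\ge0\}\ \cup\ \{\alpha=1\}.$$
Components of semialgebraic sets are path connected. Hence $(w^{(0)},1,y^{(0)},0)$ is connected in $Z'$ to the hyperplane $\alpha=1$ if and only if $\Gamma$ has a point with $G(x)\ge0$.

Add to $Z'$ the segment $\{(w^{(0)},1,y^{(0)})\}\times[0,1]$. Its relative interior misses the closure of $Z'$, because $g(x^{(0)},y^{(0)})<0$. So the number of components drops if and only if $\Gamma$ is interior. □

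**Theorem 4.2** *For a quadratic problem with a regular start satisfying (C1) and (C2), the path has at most $3\cdot25^{\,n+m+l+1}$ turning points. Conversely, both classes of Theorem 4.1 contain problems with $n=2$, $l=2m$, arbitrarily large $m$ and bit length polynomial in $m$, whose paths have $2^{\Omega(m)}$ turning points for almost every start in a neighbourhood of the standard start.*

*Proof* For a regular start, $\Gamma$ is a connected real analytic curve on which $\mu$ is not constant. The critical points of $\mu$ on $\Gamma$ are therefore isolated. At each of them the kernel of $\partial H/\partial w$ is one-dimensional. So each gives an isolated real solution of
$$H(w,\mu)=0,\qquad\frac{\partial H}{\partial w}(w,\mu)\,\xi=0,\qquad\|\xi\|^2=1 .$$
These equations have degree at most three in $M=2(n+m+l+1)+1$ unknowns. By Milnor's theorem [14], their real solution set has at most $3\cdot5^{M-1}$ components. This is the upper bound.

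For the lower bound let $S$ be the following square wave. It contains $[i,i+1]\times\{1\}$ and $\{i,i+1\}\times[0,1]$ for every even $i$ with $2-L\le i\le L-4$, and it contains $[i,i+1]\times\{0\}$ for every other integer $i$. This maze is open and has $L-2$ crests. It has a circuit of size $O(\log L)$, so $m=O(\log L)$.

By Theorem 2.1 almost every start is regular. Take the arc of Theorem 3.1(b), and consider its first crossings of the lines $\theta_1=i+\frac12$ for $i=1-L,\dots,L-3$. They occur in this order, and at these points $\theta_2$ is alternately within $1/4$ of 0 and within $1/4$ of 1. Since $|sP-x_2|\le1/20$, the parameter $s=(1-\mu)/\mu$ alternately rises and falls from one crossing to the next. Hence there are at least $L-2=2^{\Omega(m)}$ turning points. □

*Remark 4.1* The turning points come from the third equation of (2.2). The second and fourth equations say that $y$ attains the maximum in
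$$G_\mu(x)=\max_{h(y)<0}\Big\{g(x,y)-\tfrac t2\|y-y^{(0)}\|^2+\mu\sum_jd_j\log\frac{h_j(y)}{h_j(y^{(0)})}\Big\}.$$
The function $G_\mu$ is convex, with gradient $\nabla_xg(x,y)$. The third equation uses only its first term. If it used $G_\mu(x)$ instead, then $x$ would minimize the strictly convex function $sf(x)+\frac12\|x-x^{(0)}\|^2-(1-\mu)c\log(-G_\mu(x))$. Each level $\mu\in(0,1)$ would then contain at most one zero with positive multipliers.

*Remark 4.2* Theorems 4.1 and 4.2 are worst-case statements. Their lower bounds use coefficients of very different magnitudes and a small neighbourhood of starts. We do not know whether they extend to $n=1$, or to starts drawn uniformly from $X\times\mathcal Y$.
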